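# Tight Complexity of Deterministic Interior-point Algorithms for CQP in a Newton-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, how many Newton systems a deterministic algorithm needs for convex quadratic programming. The algorithm reaches the problem matrices only through Newton systems, with one right-hand side each, and through matrix–vector products. It may use any positive definite scaling, any right-hand side and unlimited side computation. For $n$ variables, $m$ equations, the centered start $x=s=e$ and accuracy $0<\varepsilon\le n/8$, the worst-case number of such calls is $\Theta\left(\min\{n-m,\sqrt n\log\frac n\varepsilon\}\right)$. For linear programming with $m\ge1$ it is $\Theta\left(\min\{m,n-m,\sqrt n\log\frac n\varepsilon\}\right)$. Hence, when $\log\frac n\varepsilon\le\sqrt n$, no kernel function and no deterministic step-size rule in this model improves the order $\sqrt n\log\frac n\varepsilon$. The proofs use no complexity assumption. Randomized algorithms are not covered.

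**Keywords** Convex quadratic programming, interior-point methods, kernel function, lower bound, oracle complexity.

**AMS 2010 subject classifications** 90C05, 90C20, 90C51, 90C60

## 1. Introduction

Interior-point methods (*IPMs*) became central to linear programming (*LP*) with the work of *Karmarkar* [1]. *Renegar* [2] reduced their iteration count to $O(\sqrt n\log\frac n\varepsilon)$, and *Monteiro and Adler* [3] obtained the same bound for convex quadratic programming (*CQP*). Each iteration solves one Newton system.

Much later work changes the right-hand side of this system. *Peng et al* [4] and *Bai et al* [5] derived it from a kernel function and reached $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations with large updates. In [6], *Ai and Zhang* removed the factor $\log n$ with a different direction. In [7], *Chalekh and Djeffal* studied a hyperbolic-logarithmic kernel for CQP. None of these bounds is below $\sqrt n\log\frac n\varepsilon$. It is natural to ask whether some other kernel, direction or step size could do better.

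The lower bounds known to us concern particular algorithms or trajectories. In [8], *Todd and Ye* showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. In [9], *Bertsimas and Luo* proved that the classical bound is tight for several potential reduction algorithms. In [10], *Deza et al* bent the central path with redundant constraints and obtained nearly tight bounds for methods that follow it closely. In [11], *Allamigeon et al* proved that methods confined to a wide neighborhood of the central path are not strongly polynomial. These results leave room for a method that ignores the central path, or combines all its earlier directions.

Our objective is to close this room for deterministic algorithms that use the matrices only through Newton systems and matrix–vector products. For each such algorithm, each large $n$ and each $k$ up to a constant fraction of $n$, we construct a perfectly centered LP on which the error after $k$ calls is still at least

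$$n\exp\left(-C(k+1)/\sqrt n\right),$$

where $C$ is an absolute constant. Up to a factor $2$, the same holds for strictly convex problems with no constraints other than $x\geq 0$. With matching upper bounds, this gives the complexity stated in the abstract.

Both restrictions on the algorithm matter. *Lee and Sidford* [12] use random projections to solve an LP of rank $m$ with $\tilde O(\sqrt m\log\frac1\varepsilon)$ linear systems. Our bound shows that no deterministic method in our model attains this. *Jiang et al* [13] need only $O(\log\frac n\varepsilon)$ outer iterations, but each one forms a full projection matrix, which our model charges column by column.

The proof builds the instance while the algorithm runs. This is the resisting oracle of *Nemirovski and Yudin* [14]; see also [15] for linear equations. The new step is to answer an arbitrary Newton system so that the answer is blocked by four nonnegativity constraints. After these four coordinates are eliminated, the remaining problem is again perfectly centered, and its barrier parameter has dropped only by a factor $1-O(1/\sqrt n)$. We choose the coordinates with an exponential potential, as in *Raghavan*'s method of pessimistic estimators [16].

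Section 2 states the problem and the model. Section 3 constructs the adversary, proves its properties and derives the complexity results. We end with some remarks.

We write $e$ for the all-one vector, $e_j$ for the $j$-th unit vector, $I$ for the identity and $\|\cdot\|$ for the Euclidean or spectral norm. Products such as $xs$ are componentwise. The $j$-th entry of $z$ is $z_j$ or $z(j)$. A matrix $H$, symmetric or not, is *positive definite* if $z^THz>0$ for all $z\ne0$. Logarithms are natural.

## 2. Preliminaries

We consider the pair

$$\min\left\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\right\},\tag{P}$$

$$\max\left\{b^Ty-\tfrac12x^TQx:\ A^Ty+s-Qx=c,\ s\ge0\right\},\tag{D}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$. We make two assumptions.

**Assumption 1.** $\operatorname{rank}(A)=m<n$.

**Assumption 2.** The problem is *centered*: $b=Ae$ and $c=e-Qe$.

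Thus $(x,y,s)=(e,0,e)$ lies on the central path at $\mu=1$, which is the starting situation of [7]. Its duality gap is $n$. Up to an additive constant,

$$f(x)=e^Tx+\tfrac12(x-e)^TQ(x-e).\tag1$$

The *error* of a feasible $x$ is $f(x)$ minus the optimal value. It is at most $x^Ts$ whenever $(x,y,s)$ is feasible for (D).

**Definition 1.** A *Newton call* takes a positive definite $H\in\mathbb R^{n\times n}$ and vectors $r_0\in\mathbb R^m$, $r\in\mathbb R^n$. It returns the solution of

$$\begin{cases}A\Delta x=r_0\\ A^T\Delta y+\Delta s-Q\Delta x=0\\ H\Delta x+\Delta s=r.\end{cases}\tag2$$

A *product call* returns one product $Az$, $A^Ty$ or $Qz$. A *method* makes a sequence of calls and outputs a vector $x$. Each call, and the output, is an arbitrary deterministic function of $n,m,\varepsilon$ and the earlier answers.

System (2) has a unique solution. Indeed, in the homogeneous case $0\le\Delta x^TQ\Delta x=\Delta x^T\Delta s=-\Delta x^TH\Delta x$, so $\Delta x=\Delta s=0$, and then $\Delta y=0$. A residual in the second equation can be absorbed into $\Delta s$ and $r$.

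Let $N_{CQP}(n,m,\varepsilon)$ be the least $k$ such that some method, on every centered problem, makes at most $k$ calls and outputs a feasible point of error at most $\varepsilon$. Define $N_{LP}(n,m,\varepsilon)$ in the same way for $Q=0$.

The generic algorithm of [5, 7], based on a kernel function $\psi$, is shown in Figure 1. It makes one Newton call per inner iteration.

```text
INPUT: a kernel ψ, a threshold τ, an update parameter θ, an accuracy ε.
x = s = e;  y = 0;  μ = 1.
WHILE nμ ≥ ε DO
    μ = (1 − θ)μ;  v = sqrt(xs/μ);
    WHILE Σ ψ(v_j) > τ DO
        solve (2) with H = diag(s/x), r_0 = 0, r = −μ v ψ'(v)/x;
        choose a step α that keeps x and s positive;
        (x, y, s) = (x, y, s) + α(Δx, Δy, Δs);  v = sqrt(xs/μ).
```

Figure 1. Generic kernel-based algorithm for CQP.

Definition 1 also permits higher-order correctors, infeasible iterates, non-diagonal scalings and exact optimization over the span of all earlier directions.

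## 3. The adversary and its properties

We first study a game. In each *round* the adversary receives a positive definite $H$ and a vector $r$, and must return $(u,w)$ with $Hu+w=r$. Every $u$ that it returns must be orthogonal to every $w$ that it returns. In the final LP, the vectors $u$ will lie in $\ker A$ and the vectors $w$ in the range of $A^T$.

**Definition 2.** A *frame* consists of orthogonal subspaces $U,V\subset\mathbb R^n$ and a partition $\{1,\dots,n\}=\mathcal I\cup\mathcal J\cup\mathcal F$ such that the coordinate restrictions $U\to\mathbb R^{\mathcal I}$ and $V\to\mathbb R^{\mathcal J}$ are bijective. For $z\in\mathbb R^{\mathcal F}$,

- $Lz$ is the unique vector of $V^\perp$ that equals $z$ on $\mathcal F$ and $0$ on $\mathcal I$;
- $Mz$ is the unique vector of $U^\perp$ that equals $z$ on $\mathcal F$ and $0$ on $\mathcal J$.

The vector $Lz$ exists and is unique because orthogonality to $V$ is a nonsingular system for its entries on $\mathcal J$. The same holds for $Mz$. The supports give

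$$(Lz)^T(Mz')=z^Tz'.\tag3$$

The first lemma reduces a round to the unused coordinates $\mathcal F$.

**Lemma 1.** Given a frame and a pair $(H,r)$ with $H$ positive definite, there are a positive definite $\bar H\in\mathbb R^{\mathcal F\times\mathcal F}$ and $\bar r\in\mathbb R^{\mathcal F}$ with the following property. Whenever $\bar Hz+z'=\bar r$, there are $u\in Lz+U$ and $w\in Mz'+V$ with $Hu+w=r$.

*Proof.* Since $H$ is positive definite, for each $z$ there is exactly one $u(z)\in Lz+U$ such that $w(z):=r-Hu(z)$ lies in $U^\perp$. It is affine in $z$. Define $\bar H$ and $\bar r$ by $L^Tw(z)=\bar r-\bar Hz$.

Put $u_0=u(z)-u(0)$. Then $u_0\in Lz+U$ and $Hu_0\perp U$, so
$$z^T\bar Hz=(Lz)^THu_0=u_0^THu_0 .$$
For $z\neq0$ we have $u_0\neq0$, because no nonzero vector of $U$ vanishes on $\mathcal I$. Hence $\bar H$ is positive definite.

Subtract from $w(z)$ the vector of $V$ that agrees with it on $\mathcal J$. The difference lies in $U^\perp$ and vanishes on $\mathcal J$, so it equals $Mz''$ for some $z''$. By (3) and $L^TV=0$, we get $z''=L^Tw(z)=\bar r-\bar Hz=z'$. □

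Next we show that the reduced system always has an orthogonal answer with large entries of both signs.

**Lemma 2.** Let $\bar H\in\mathbb R^{\mathcal F\times\mathcal F}$ be positive definite, let $\bar r\in\mathbb R^{\mathcal F}$, and let $P\subset\mathcal F$ with $|P|\ge15000$. There are four distinct indices $i^+,i^-,j^+,j^-\in P$, vectors $p,q\in\mathbb R^{\mathcal F}$ and scalars $\alpha,\alpha'$ such that

$$\bar H(\alpha p)+\alpha'q=\bar r,\qquad p^Tq=0,\qquad\|p\|^2+\|q\|^2=1,\tag4$$

$$p(i^+),\,q(j^+)\ge\tfrac1{16},\qquad p(i^-),\,q(j^-)\le-\tfrac1{16}.\tag5$$

*Proof.* If $\bar r=0$, we obtain $p,q$ from any nonzero right-hand side and take $\alpha=\alpha'=0$. So let $\bar r\ne0$. For $\lambda>0$ consider the Cayley transform
$$R=\lambda(\bar H+\lambda I)^{-1}-\tfrac12I .$$
If $z=(\bar H+\lambda I)z'\neq0$, then $\frac14\|z\|^2-\|Rz\|^2=\lambda z'^T\bar Hz'>0$. Thus $\|R\|<\frac12$.

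The matrix $R$ tends to $-\frac12I$ as $\lambda\to0$ and to $\frac12I$ as $\lambda\to\infty$. Fix $\lambda$ with $\sum_{j\in P}R_{jj}=0$. Then at least a third of the indices in $P$ satisfy $R_{jj}\ge-\frac14$, and at least a third satisfy $R_{jj}\le\frac14$.

Put $g=(\bar H+\lambda I)^{-1}\bar r$. Choose $i^+,i^-$ from the first group and $j^+,j^-$ from the second, all distinct, so that

- $|g_j|\le\|g\|/40$ at these four indices;
- the off-diagonal entries of $R$ between them have modulus at most $1/40$.

This can be done one index at a time. The first condition excludes at most $1600$ indices. Each row and column of $R$ has at most $400$ entries of modulus above $1/40$, so each chosen index excludes at most $801$ indices. Finally, $1600+3\cdot801<5000$.

Let $d=e_{i^+}-e_{i^-}-e_{j^+}+e_{j^-}$. Since $\|Rd\|<1$ and $g\neq0$, there is $\zeta>0$ with $\|\zeta g+Rd\|=1$, and then $\|\zeta g\|\le2$. Define
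$$p=\tfrac12\left(\zeta g+Rd+\tfrac12d\right),\qquad q=\tfrac12\left(\zeta g+Rd-\tfrac12d\right).$$
Both $p+q$ and $p-q$ are unit vectors, which gives the last two relations in (4). From $(\bar H+\lambda I)R=\frac12(\lambda I-\bar H)$ we obtain $\bar Hp+\lambda q=\frac\zeta2\bar r$, which gives the first. Moreover,
$$2p(i^+)\ge\tfrac12+R_{i^+i^+}-\tfrac3{40}-\tfrac2{40}\ge\tfrac18,\qquad 2q(j^+)\ge\tfrac12-R_{j^+j^+}-\tfrac3{40}-\tfrac2{40}\ge\tfrac18 .$$
The bounds at $i^-$ and $j^-$ follow with the signs reversed. □

We now describe the adversary. Put

$$\sigma=\frac{2^{13}}{\sqrt n},\qquad\rho=1-\sigma,\qquad\beta=128\log n .$$

Let $n_0$ be an absolute constant such that, for all $n\ge n_0$,

$$\sigma\le\tfrac12,\qquad64\beta\le\sqrt n,\qquad\frac n4-\frac{16\beta^2}\sigma\ge15000 .\tag6$$

Fix $n\geq n_0$ and $T\le n/8$. The rounds are numbered $t=0,\dots,T-1$. Before round $t$ the adversary holds a frame $(U_t,V_t,\mathcal I_t,\mathcal J_t,\mathcal F_t)$ with maps $L_t,M_t$ and
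$$|\mathcal F_t|=n_t:=n-4t\ge n/2 .$$
Initially $U_0=V_0=\{0\}$.

Round $t$ will produce vectors $p_t,q_t$ and a set $E_t$ of four indices. Write $h_t=\sqrt{p_t^2+q_t^2}$ componentwise; by (4) this is a unit vector. For $\ell<t$ define

$$\omega_{\ell,t}=\exp\left(\beta\sum_{\ell<t'<t}\rho^{t'-\ell}\Big(\sum_{j\in E_{t'}}h_\ell(j)-\frac{64}{\sqrt n}\Big)\right).$$

An index $j\in\mathcal F_t$ is *admissible* if

$$\beta\rho^{t-\ell}h_\ell(j)\le\tfrac14\quad\text{for all }\ell<t,\tag7$$

$$\sum_{\ell<t}\omega_{\ell,t}\,\rho^{t-\ell}h_\ell(j)\le\frac4{\sqrt n}\sum_{\ell<t}\omega_{\ell,t}\,\rho^{t-\ell}.\tag8$$

On input $(H,r)$, round $t$ consists of four steps.

1. Form $(\bar H,\bar r)$ by Lemma 1. Apply Lemma 2 with $P$ the set of admissible indices. Call the results $p_t,q_t,\alpha,\alpha'$ and $E_t=\{i_t^+,i_t^-,j_t^+,j_t^-\}$.

2. Return the pair $(u,w)$ that Lemma 1 gives for $z=\alpha p_t$ and $z'=\alpha'q_t$.

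3. Put $\mathcal F_{t+1}=\mathcal F_t\setminus E_t$. Define $\tilde p_t,\tilde q_t\in\mathbb R^{\mathcal F_t}$ to equal $\sigma$ on $\mathcal F_{t+1}$ and to satisfy
$$\begin{aligned}&\tilde p_t(i_t^\pm)=1,&&\tilde p_t(j_t^+)+\tilde p_t(j_t^-)=-\tfrac12\sigma^2n_{t+1},&&\tilde p_t^Tq_t=0,\\&\tilde q_t(j_t^\pm)=1,&&\tilde q_t(i_t^+)+\tilde q_t(i_t^-)=-\tfrac12\sigma^2n_{t+1},&&\tilde q_t^Tp_t=0 .\end{aligned}\tag9$$

4. Put $\mathcal I_{t+1}=\mathcal I_t\cup\{i_t^+,i_t^-\}$, $\mathcal J_{t+1}=\mathcal J_t\cup\{j_t^+,j_t^-\}$ and
$$U_{t+1}=U_t+\operatorname{span}\{L_tp_t,L_t\tilde p_t\},\qquad V_{t+1}=V_t+\operatorname{span}\{M_tq_t,M_t\tilde q_t\}.$$

The extra directions $\tilde p_t,\tilde q_t$ serve to keep the remaining problem centered.

**Lemma 3.** Every round can be carried out and produces a frame. The answer $(u,w)$ of round $t$ lies in $U_{t+1}\times V_{t+1}$, and $\dim U_t=\dim V_t=2t$.

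*Proof.* Since $\|h_\ell\|=1$, condition (7) fails for at most $\sum_{\ell<t}16\beta^2\rho^{2(t-\ell)}\le16\beta^2/\sigma$ indices. Since $\sum_jh_\ell(j)\le\sqrt n$, Markov's inequality shows that (8) fails for at most $n/4$ indices. By (6), at least $15000$ indices are admissible, so Lemma 2 applies.

By (5), $q_t(j_t^+)\ne q_t(j_t^-)$ and $p_t(i_t^+)\ne p_t(i_t^-)$. So (9) determines the two remaining entries of each of $\tilde p_t$ and $\tilde q_t$. Also,
$$\tilde p_t^T\tilde q_t=\sigma^2n_{t+1}-\tfrac12\sigma^2n_{t+1}-\tfrac12\sigma^2n_{t+1}=0 .$$
Hence $p_t,\tilde p_t$ are orthogonal to $q_t,\tilde q_t$. By Definition 2 and (3), $U_{t+1}\perp V_{t+1}$.

The two new generators of $U_{t+1}$ vanish on $\mathcal I_t$. On $\{i_t^+,i_t^-\}$ they are independent, by (5) and (9). So the restriction $U_{t+1}\to\mathbb R^{\mathcal I_{t+1}}$ is bijective. The same argument applies to $V_{t+1}$. The other assertions follow from steps 2 and 4. □

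The choice of admissible indices ensures that later rounds interfere little with earlier ones.

**Lemma 4.** For every $\ell<T$,
$$\sum_{\ell<t<T}\rho^{t-\ell}\sum_{j\in E_t}h_\ell(j)\le\frac1{64}.\tag{10}$$

*Proof.* Let $\Omega_t=\sum_{\ell<t}\omega_{\ell,t}$. For fixed $t$ and $\ell<t$ put
$$z_\ell=\beta\rho^{t-\ell}\sum_{j\in E_t}h_\ell(j),\qquad z'_\ell=\frac{64\beta\rho^{t-\ell}}{\sqrt n}.$$
Both numbers lie in $[0,1]$, by (7) and (6). Therefore
$$\frac{\omega_{\ell,t+1}}{\omega_{\ell,t}}=\exp(z_\ell-z'_\ell)\le(1+2z_\ell)\exp(-z'_\ell)\le1+2z_\ell-\tfrac12z'_\ell .$$
Adding (8) over the four indices of $E_t$ gives $\sum_\ell\omega_{\ell,t}z_\ell\le\frac14\sum_\ell\omega_{\ell,t}z'_\ell$. Since $\omega_{t,t+1}=1$, we obtain $\Omega_{t+1}\le\Omega_t+1$.

Thus $\omega_{\ell,T}\le\Omega_T\le n$. Taking logarithms, the left side of (10) is at most
$$\frac{\log n}\beta+\frac{64}{\sigma\sqrt n}=\frac1{128}+\frac1{128}.\qquad\square$$

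The next lemma says that, on $\mathcal F_t$, the starting point acts like $x=s=\rho^te$.

**Lemma 5.** For $z\in\mathbb R^{\mathcal F_t}$ we have $e^TL_tz=e^TM_tz=\rho^te^Tz$.

*Proof.* Let $s^t=e-\sum_{\ell<t}\rho^\ell M_\ell\tilde q_\ell$. By induction from step 3, $s^t$ equals $\rho^t$ on $\mathcal F_t$ and $0$ on $\mathcal J_t$. Now $e-s^t\in V_t$, while $L_tz$ is orthogonal to $V_t$ and vanishes on $\mathcal I_t$. Hence $e^TL_tz=(s^t)^TL_tz=\rho^te^Tz$. The proof for $M_t$ is symmetric. □

We can now prove that the revealed subspaces leave a large duality gap.

**Lemma 6.** Let $\Gamma=\rho^{2T}(n-4T)$. After $T$ rounds there are $\hat x,\hat s\ge0$ with

$$e-\hat s\perp U_T,\qquad e-\hat x\perp V_T,\qquad e^T\hat s=e^T\hat x=\frac{n-\Gamma}2.\tag{11}$$

Moreover, $\Gamma\ge n\exp(-2^{16}T/\sqrt n)$.

*Proof.* The properties used below are symmetric in the two sides, so we treat only $\hat s$. By the frame property there is a unique $\hat s$ supported on $\mathcal I_T$ with $e-\hat s\perp U_T$. The vector $L_tz$ vanishes on $\mathcal I_t$, and $\hat s$ vanishes on $\mathcal J_t$. So Lemma 5 gives, for $z\in\{p_t,\tilde p_t\}$,

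$$\sum_{t\le t'<T}\left(\hat s(i_{t'}^+)z(i_{t'}^+)+\hat s(i_{t'}^-)z(i_{t'}^-)\right)=\rho^te^Tz .\tag{12}$$

Put $a_t=\hat s(i_t^+)+\hat s(i_t^-)$ and $S_t=\sum_{t\le t'<T}a_{t'}$, with $S_T=0$. By (9),
$$e^T\tilde p_t=2+\tfrac\sigma2(1+\rho)n_{t+1}=\tfrac12\left(n_t-\rho^2n_{t+1}\right).$$
For $z=\tilde p_t$, equation (12) therefore reads

$$a_t+\sigma S_{t+1}=S_t-\rho S_{t+1}=\tfrac12\rho^t\left(n_t-\rho^2n_{t+1}\right).\tag{13}$$

Multiplying by $\rho^t$ and telescoping, we find
$$\rho^tS_t=\tfrac12\left(\rho^{2t}n_t-\Gamma\right).$$
For $t=0$ this is the value of $e^T\hat s$ claimed in (11). It also shows that $0\le S_{t+1}\le\frac12\rho^{t+1}n_{t+1}$. Substituting in (13), we obtain

$$\tfrac12\rho^t\nu_t\le a_t\le\rho^t\nu_t,\qquad\text{where }\nu_t=2+\sigma n_{t+1}.\tag{14}$$

The sequence $\nu_t$ is decreasing, and $\nu_t\ge2^{12}\sqrt n$.

We prove $\hat s(i_t^\pm)\ge0$ by downward induction on $t$. Let
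$$D_t=\hat s(i_t^+)p_t(i_t^+)+\hat s(i_t^-)p_t(i_t^-).$$
Use (12) with $z=p_t$, the induction hypothesis, (14) and Lemma 4. This gives
$$|D_t|\le\rho^t\sqrt n+\sum_{t<t'<T}a_{t'}\sum_{j\in E_{t'}}h_t(j)\le\rho^t\left(\sqrt n+\frac{\nu_t}{64}\right)\le\frac{\rho^t\nu_t}{32}\le\frac{a_t}{16}.$$
By (5), $D_t/a_t$ lies between $p_t(i_t^-)$ and $p_t(i_t^+)$. Its weights as an affine combination of these two distinct numbers are $\hat s(i_t^-)/a_t$ and $\hat s(i_t^+)/a_t$. Hence both weights are nonnegative.

Finally, $\rho\ge\exp(-2\sigma)$ and $1-4T/n\ge\exp(-8T/n)\ge\exp(-\sigma T)$. So $\Gamma\ge n\exp(-5\sigma T)$, and $5\sigma\le2^{16}/\sqrt n$. □

### 3.1. Complexity analysis

We now use the game to answer the calls of a method. Any partial play can be completed to a true instance as in the proofs below. The method therefore behaves throughout as it would on a true instance.

**Theorem 1.** Let $n\ge n_0$ and $4(2k+1)\le\min\{m,n-m\}$. For every method that makes at most $k$ calls, there is $A\in\mathbb R^{m\times n}$ with $AA^T=I$ such that, on the centered LP
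$$\min\{e^Tx:\ Ax=Ae,\ x\ge0\},$$
the output is infeasible or has error at least $n\exp\left(-2^{16}(2k+1)/\sqrt n\right)$.

*Proof.* Put $T=2k+1$. Then $T\le n/8$ and $2T+1\le\min\{m,n-m\}$.

Along with the game we maintain a linear isometry $\Phi$ from a subspace of $\mathbb R^m$ onto $V_t$. It will become $A^T$. Each round adds two dimensions to $V_t$, and $2T\le m$. So $\Phi$ can be extended after each round, and its new domain can be made to contain any one prescribed vector.

We answer each call with at most two rounds.

- For $A^Ty$, play an arbitrary round, put $y$ in the domain of $\Phi$ and return $\Phi y$.
- For $Az$, play $(I,z)$ and return $\Phi^{-1}w$.
- For $Qz$, return $0$.
- For a Newton call $(H,r_0,r)$, first obtain $z=\Phi r_0$ as in the first case. Then play $(H,r-Hz)$ and return $(\Delta x,\Delta y,\Delta s)=(z+u,\,-\Phi^{-1}w,\,w)$.

When the method outputs $x$, play $(I,x-e)$. Then play arbitrary rounds until $T$ rounds are complete.

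Take $\hat x,\hat s$ from Lemma 6. The inequalities for $T$ allow us to choose a subspace $W$ of dimension $n-m$ with
$$U_T+\operatorname{span}\{\hat x-e\}\subset W\subset V_T^\perp .$$
Extend $\Phi$ to an isometry from $\mathbb R^m$ onto $W^\perp$, and put $A=\Phi^T$. Then $AA^T=I$ and $\ker A=W$. All our answers are correct for this $A$, so the method outputs $x$ on this instance.

Suppose that $x$ is feasible. The round played for the output gave $x-e=u+w$ with $u\in U_T\subset W$ and $w\in W^\perp$. Hence $w=0$ and $x-e\in U_T$. By (11),
$$e^Tx=\hat s^Tx+(e-\hat s)^Te\ge n-e^T\hat s=\frac{n+\Gamma}2 .$$
On the other hand, $\hat x$ is feasible and $e^T\hat x=(n-\Gamma)/2$. The error of $x$ is therefore at least $\Gamma$. □

For quadratic objectives, no equality constraints are needed.

**Theorem 2.** Let $n\ge n_0$, $m=0$ and $8(k+1)\le n$. For every method that makes at most $k$ calls, there is a centered problem with $Q$ positive definite on which the output is infeasible or has error at least $\frac n2\exp\left(-2^{16}(k+1)/\sqrt n\right)$.

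*Proof.* Put $T=k+1$ and $K=2n^2/\Gamma$. The number $\Gamma$ depends only on $n$ and $T$. The final matrix will be
$$Q=K^{-1}\Pi+K(I-\Pi),$$
where $\Pi$ is the orthogonal projection onto $V_T^\perp$. Thus $Qu=u/K$ and $Qw=Kw$ for every answer $(u,w)$ of the game.

For a product $Qz$, play $(I,z)$ and return $u/K+Kw$. For a Newton call $(H,r)$, play
$$H'=(I+H/K)^{-1}(H+I/K),\qquad r'=(I+H/K)^{-1}r,$$
and return $\Delta x=u+w/K$ and $\Delta s=u/K+w$. Then $\Delta s=Q\Delta x$, and $H'u+w=r'$ is equivalent to $H\Delta x+\Delta s=r$.

We must check that $H'$ is positive definite. Take any $u\neq0$, put $w=-H'u$, and define $\Delta x,\Delta s$ as above. Then $\Delta s=-H\Delta x$, so
$$0\ge\Delta x^T\Delta s=(1+K^{-2})u^Tw+K^{-1}\left(\|u\|^2+\|w\|^2\right).$$
It follows that $u^TH'u=-u^Tw>0$.

For the output $x\ge0$, play $(I,x-e)$ to obtain $x-e=u+w$, and complete the $T$ rounds. By (11), the norms of $e-\hat s$ and $e-\hat x$ are at most $\sqrt n+n/2\le n$. With $f$ as in (1),
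$$f(x)\ge\hat s^Tx+(e-\hat s)^T(e+w)+\frac K2\|w\|^2\ge\frac{n+\Gamma}2-\frac{n^2}{2K}.$$
Since $\hat x-e\in V_T^\perp$, we also have
$$f(\hat x)\le\frac{n-\Gamma}2+\frac{n^2}{2K}.$$
The error of $x$ is at least $\Gamma-n^2/K=\Gamma/2$. □

The matching upper bounds are elementary. The first is the classical short-step bound [3].

**Lemma 7.** For $0<\varepsilon\le n/8$,
$$N_{CQP}\le\min\left\{\left\lceil8\sqrt n\log\tfrac{2n}\varepsilon\right\rceil,\ 2(n-m)\right\},\qquad N_{LP}\le\min\{N_{CQP},m\}.$$

*Proof.* Suppose that $(x,y,s)$ is strictly feasible and $\|xs-\mu e\|\le\mu/4$. Put $\mu_+=\left(1-\frac1{8\sqrt n}\right)\mu$, and take the full Newton step with $s\Delta x+x\Delta s=\mu_+e-xs$. Since $\Delta x^T\Delta s\ge0$,
$$\|\Delta x\Delta s\|\le\frac12\left\|\frac{\mu_+e-xs}{\sqrt{xs}}\right\|^2\le\frac{3\mu}{32}<\frac{\mu_+}4 .$$
For $0\le\alpha\le1$, the products along the step are $(1-\alpha)xs+\alpha\mu_+e+\alpha^2\Delta x\Delta s>0$. So the new point is strictly feasible and satisfies the same condition with $\mu_+$. The gap is always at most $2n\mu$, which gives the first bound.

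For the second bound, fix $\mu=\varepsilon/n$. Maintain a subspace $U\subset\ker A$ on which $Q$ is known, starting from $\{0\}$. Let $x$ minimize $f(x)-\mu\sum_j\log x_j$ over $e+U$. The minimizer exists by (1), and the gradient $r$ at $x$ is known and orthogonal to $U$. Make the Newton call $(I,0,r)$.

- If $\Delta x=0$, then $r$ lies in the range of $A^T$. So $x$ is the $\mu$-center and has error at most $\varepsilon$.
- Otherwise $r^T\Delta x=\Delta x^T(I+Q)\Delta x>0$, so $\Delta x\notin U$. Ask for $Q\Delta x$ and add $\Delta x$ to $U$.

Once $\dim U=n-m$, the minimizer is the $\mu$-center and no further call is needed.

For LP, the $m$ products $A^Te_i$ reveal the whole problem. □

**Theorem 3.** Let $0<\varepsilon\le n/8$. With absolute constants,

$$N_{LP}(n,m,\varepsilon)=\Theta\left(\min\left\{m,\ n-m,\ \sqrt n\log\frac n\varepsilon\right\}\right),\qquad1\le m<n,$$

$$N_{CQP}(n,m,\varepsilon)=\Theta\left(\min\left\{n-m,\ \sqrt n\log\frac n\varepsilon\right\}\right),\qquad0\le m<n .$$

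*Proof.* Lemma 7 gives the upper bounds.

At least one call is always needed. If $m\ge1$, only $x=e$ is feasible for every $A$, and it has error $n$ for an LP with $Ae=0$. If $m=0$, the instance $Q=0$ forces $e^Tx\le n/8$. For $Q=4I$, such an $x$ has $f(x)\ge2(7/8)^2n>f(e)+n/8$. This settles the lower bounds for $n<2n_0$, so let $n\ge2n_0$.

For $k=N_{LP}$, Theorem 1 shows that
$$4(2k+1)>\min\{m,n-m\}\qquad\text{or}\qquad2k+1\ge2^{-16}\sqrt n\log\frac n\varepsilon .$$
Since $k\geq1$, this proves the LP bound. It also proves the CQP bound when $m>n/2$.

Let $m\le n/2$ and $n'=n-m$. Extend a centered problem with $n'$ variables and no equations by $m$ variables fixed at $1$. That is, take $A=(0\ \ I)$ and replace $Q$ by $\operatorname{diag}(Q,I)$. In a Newton call, $r_0$ fixes the last $m$ entries of $\Delta x$. The first $n'$ equations then form a Newton call for the smaller problem, with a principal submatrix of $H$. The remaining unknowns follow by substitution. Product calls reduce in the same way.

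Theorem 2 now shows, for $k=N_{CQP}$, that
$$8(k+1)>n'\qquad\text{or}\qquad k+1\ge2^{-16}\sqrt{n'}\log\frac{n'}{2\varepsilon}.$$
We conclude by $n'\ge n/2$ and $\log\frac n{4\varepsilon}\ge\frac13\log\frac n\varepsilon$. □

**Corollary 1.** Let $n\ge2$ and $n\exp(-\sqrt n)\le\varepsilon\le n/8$. Run the algorithm of Figure 1 with any kernel, any $\theta$ and $\tau$, and any deterministic step-size rule based on the earlier iterates and directions, such as exact line search. Then, on some centered LP with $m=\lfloor n/2\rfloor$, it does not reach $x^Ts\le\varepsilon$ in fewer than $\Omega(\sqrt n\log\frac n\varepsilon)$ inner iterations. The constant is absolute, even if the kernel depends on $n$, on $\varepsilon$ and on the earlier iterates.

*Proof.* Suppose that $k$ inner iterations always suffice. Stopping at the first iterate with $x^Ts\le\varepsilon$ gives a method with at most $k$ calls, so $k\ge N_{LP}$. Apply Theorem 3, using $\sqrt n\log\frac n\varepsilon\le n\le3\min\{m,n-m\}$. □

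**Remark 1.** Exact feasibility of the output is not essential in Theorem 1. Suppose that $x\ge0$, that $\|Ax-b\|\le\delta:=\varepsilon/n$, and that $e^Tx$ exceeds the optimum by at most $\varepsilon$. Two more calls give $x'=x-A^TA(x-e)$, and $\|x'-x\|\le\delta$. Then $(x'+\delta e)/(1+\delta)$ is feasible and has error at most $3\varepsilon$.

Table 1 collects the main cases.

| Problem | Range of $\varepsilon\le n/8$ | Number of calls |
|---|---|---|
| CQP with $0\le m\le n/2$, or LP with $m=\lfloor n/2\rfloor$ | $\log\frac n\varepsilon\le\sqrt n$ | $\Theta\left(\sqrt n\log\frac n\varepsilon\right)$ |
| The same problems | $\log\frac n\varepsilon\ge\sqrt n$ | $\Theta(n)$ |
| LP with $1\le m\le\sqrt n$ | all | $\Theta(m)$ |

Table 1. Worst-case complexity of deterministic methods on centered problems.

### 3.2. Concluding remarks and future research

For deterministic methods in the model of Definition 1, the classical bound $O(\sqrt n\log\frac n\varepsilon)$ is optimal in both $n$ and $\varepsilon$, until it reaches the cost of reading the problem. In the range of Corollary 1, a new kernel function can therefore gain at most a factor $O(\log n)$ over the large-update bounds of [4, 5], and at most a constant over the short-step method. The last line of Table 1 shows that, for $m\le\sqrt n$, a deterministic method cannot do essentially better than reading $A$ row by row. This explains why the $\sqrt m$ bound of [12] needs randomness in this model.

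The hard instance has real data and depends on the method. The constants are large, so the results concern worst-case orders and not the iteration counts seen in practice.

Two questions remain open. The first is whether a randomized method can use fewer calls than $\sqrt n\log\frac n\varepsilon$ by a polynomial factor on all centered problems. The second is the corresponding complexity of convex quadratic semidefinite optimization at very high accuracy, where reading the problem takes far more than $n$ calls.

## References

1. N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4, 373–395 (1984).
2. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, Math. Program. 40, 59–93 (1988).
3. R. D. C. Monteiro, I. Adler, Interior path following primal-dual algorithms. Part II: Convex quadratic programming, Math. Program. 44, 43–66 (1989).
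4. J. Peng, C. Roos, T. Terlaky, Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms, Princeton University Press (2002).
5. Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, SIAM J. Optim. 15, 101–128 (2004).
6. W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, SIAM J. Optim. 16, 400–417 (2005).
7. R. Chalekh, E. A. Djeffal, Complexity analysis of an interior-point algorithm for CQP based on a new parametric kernel function, Stat. Optim. Inf. Comput. 12, 153–166 (2024).
8. M. J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62, 233–252 (1996).
9. D. Bertsimas, X. Luo, On the worst case complexity of potential reduction algorithms for linear programming, Math. Program. 77, 321–333 (1997).
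10. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113, 1–14 (2008).
11. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2, 140–178 (2018).
12. Y. T. Lee, A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033 (2019).
13. S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).
14. A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
15. A. S. Nemirovski, Information-based complexity of linear operator equations, J. Complexity 8, 153–175 (1992).
16. P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37, 130–143 (1988).
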